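# Fragile Patients Should Not Raise Other Patients' Doses: The Regret of Monotone Learning in Varying Coefficient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit that fits a regression model for harm can respond to one patient's harm by giving another patient a higher dose. We ask what it costs to rule this out. Call a policy *monotone* if making any patient more fragile never increases any later dose. We study the varying coefficient logistic model with a binding harm constraint, where unrestricted policies achieve $\tilde{\mathcal O}(\sqrt T)$ regret. There are two main results. (i) We determine the minimax regret of monotone policies up to a factor $\sqrt{\log T}$ in three models. It is $T^{1/2}$ with an affine intercept and a constant dose slope. It is $T^{6/11}$ when both coefficients are affine in a scalar context. It is $T^{(d+2)/(d+4)}$, a nonparametric rate, once the intercept may be quadratic in a $d$-dimensional context. (ii) Requiring doses to be monotone only in the *recorded* harms has no polynomial cost, because a policy can use other patients to reverse the sign of a record.

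## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner improves its decisions using the outcomes of earlier ones. In a contextual MAB, a regression model lets the outcome of one individual inform the treatment of different individuals. This sharing makes personalized dosing and recommendation statistically feasible.

The paper *Maximizing Benefits under Harm Constraints: A Generalized Linear Contextual Bandit Approach*, cited below as [S], applies this idea to arms that carry both reward and harm. Its arms are ordered doses, harm increases with dose, and the intercept and slope of the harm model vary with the context. Its policy fits the model by maximum likelihood and acts greedily in most rounds.

Regression gives some observations negative weight. An additional harm in one group can therefore raise the dose of another group, as Section 5 illustrates. The increase rests entirely on the assumed form of the coefficients. If the first group is fragile for a reason outside the model, the second group is overdosed as a result. It is natural to ask for a policy that never behaves in this way, whether or not the model holds, and that has small regret when the model does hold.

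We find that the cost of this requirement depends on which coefficients vary. The lower bounds come from a two-point inequality in which only the positive part of a perturbation carries information. The upper bounds need new policies, since a higher dose causes more harm and this feedback tends to destroy monotonicity. For the model used in the experiments of [S], a near-optimal policy combines a rounded Robbins–Monro step, a discrete heat equation and a monotone correction for curvature.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the policies and theorems. Section 5 contains an example and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related Work

**1) Generalized linear and safety-constrained bandits:** Filippi et al. (2010) and Li et al. (2017) obtain $\tilde{\mathcal O}(\sqrt T)$ regret for generalized linear rewards, and [S] reports the same order with a harm penalty. Pacchiano et al. (2024) constrain the cost in each round, and Dragazis & Pacchiano (2026) constrain the realized cost of a continuous dose. These constraints concern the harm of an action. Ours concerns the direction in which one patient influences another.

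**2) Coherent dose finding:** The closest notion is the coherence of Cheung (2005), which forbids escalating immediately after a toxicity and de-escalating immediately after a non-toxicity. Liu & Yuan (2015) give a version based on accumulated data. These notions compare successive doses in a homogeneous population. We compare the doses of the same patient in two populations. We know of no earlier regret bounds for this requirement.

**3) Positive operators and weights:** Korovkin (1960) showed that positivity severely limits a linear operator that nearly reproduces $1,x,x^2$. Our lower bounds use his device of a nonnegative function with a double zero, applied to nonlinear and adaptive procedures. Hall et al. (1999) obtain second-order bias with nonnegative weights from passively collected data. Algorithm 1 builds on Robbins & Monro (1951), and its pilot estimator is a one-sided form of the extension formula of McShane (1934).

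**4) Other monotonicity requirements:** Babaioff et al. (2009) show that truthfulness, which involves monotonicity in bids, raises the regret of deterministic bandit mechanisms. Markov (1958) showed that few negations suffice to compute any Boolean function. His idea underlies Theorem 2.

Table 1: Minimax regret up to logarithmic factors, as proved in Theorems 1 and 2.

| Model | Intercept | Slope | Unrestricted or record-monotone | Monotone |
|---|---|---|---|---|
| (a), any $d$ | affine | constant | $T^{1/2}$ | $T^{1/2}$ |
| (b), $d=1$ | affine | affine | $T^{1/2}$ | $T^{6/11}$ |
| (c), any $d$ | includes quadratics | any | $T^{1/2}$ | $T^{(d+2)/(d+4)}$ |

## 3 System Model and Problem Formulation

Contexts $X_t$ are independent and uniform on $[0,1]^d$. In round $t$ the learner sees $X_t$ and chooses a dose $u_t\in[0,1]$. It then observes a binary harm $Y_t$ and a conditionally independent reward $Z_t$ with mean $q(X_t,u_t)$.

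**1) Varying coefficient model for harm:** Following [S], the probability of harm is
$$p_\beta(x,u)=g(\zeta_\beta(x,u)),\qquad \zeta_\beta(x,u)=b_0(x)+b_1(x)u,$$
where $g$ is the logistic function. Each of $b_0,b_1$ ranges over a finite-dimensional space of $C^2$ functions that contains the constants. We identify the parameter $\beta$ with the function $\zeta_\beta$. We consider three models:

- (a) $b_0$ is affine and $b_1$ is constant.
- (b) $b_0$ and $b_1$ are affine.
- (c) The space for $b_0$ contains all quadratic polynomials.

The experiments in [S] use (b) with $d=1$. Model (c) includes cubic splines.

**2) Best dose and regret:** The utility of a dose is $q-\lambda(p_\beta-\theta)_+$, where $\theta$ is the harm threshold and $\lambda$ is the penalty. The loss of a dose is the amount by which its utility falls short of the best utility for that context. Let $R_T(\beta)$ be the expected total loss over $T$ rounds. We assume the following.

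A1: $\beta$ lies in a known compact set $\mathcal B$ with nonempty interior, and $p_\beta(x,0)<\theta<p_\beta(x,1)$ for all $x$ and all $\beta\in\mathcal B$.

With $\ell=g^{-1}(\theta)$, the threshold dose $u^*_\beta(x)=(\ell-b_0(x))/b_1(x)$ then lies in $(0,1)$.

A2: For every $\beta\in\mathcal B$, the loss of $u$ at $x$ lies between $c|u-u^*_\beta(x)|$ and $C|u-u^*_\beta(x)|$.

A2 says that the harm constraint binds. It holds, for example, if $\partial_uq$ is positive and continuous and $\lambda$ is large. The function $q$ is fixed. Our policies do not use it, and our lower bounds allow it to be known.

Positive constants $c,C$ may change from line to line. They depend only on the model, $\mathcal B$, $\theta$ and the constants in A2. We write $\operatorname{clip}$ for projection onto $[0,1]$.

**3) Monotone policies:** Give patient $t$ a tolerance $\tau_t\in[0,\infty]$, and let $Y_t=1\{u_t\ge\tau_t\}$. Any continuous harm surface $p$ that increases in $u$ is generated by
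$$\tau_t=\inf\{u\in[0,1]:p(X_t,u)\ge U_t\},\tag{1}$$
where the $U_t$ are independent uniform variables. Fix the contexts, the potential rewards at all doses, and the policy's random seed. Each dose is then a function of the earlier tolerances.

A policy is **monotone** if $u_t$ is always a nondecreasing function of $(\tau_1,\dots,\tau_{t-1})$. It is **record-monotone** if, with contexts, observed rewards and seed fixed, $u_t$ is a nonincreasing function of $(Y_1,\dots,Y_{t-1})$. Neither definition refers to the model. The first accounts for the effect of a changed dose on later outcomes, and the second does not.

**Remark 3.1.** *Our lower bounds use only a weak consequence of monotonicity: raising the harm surface makes the dose for each context stochastically smaller. Algorithms 1 and 2 satisfy both definitions on every sample path.*

## 4 Policy Design and Main Results

Both policies rest on one observation. For $u$ in a lattice of spacing $\eta$,
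$$(u,\tau)\longmapsto u-\eta\,1\{u\ge\tau\}\quad\text{is nondecreasing in both arguments.}\tag{2}$$
A higher dose may cause an extra harm, but the resulting correction cannot exceed the increase in dose.

For model (b) with $d=1$, we keep a dose $z_j$ at each node $x_j=j/N$, $0\le j\le N$. Put $s(x)=x(1-x)$. For a bandwidth $h\le1$, define the stochastic matrix $P$ by
$$(Pz)_j=z_j+\alpha_j(z_{j-1}-2z_j+z_{j+1}),\qquad \alpha_j=h^2s(x_j)^2.$$
Smoothing by $P$ reduces noise, but it creates a bias proportional to the curvature of $u^*_\beta$. Subtracting an estimate of the curvature would violate monotonicity. However, for a small constant $\kappa>0$, the combination
$$F_\beta(x)=u^*_\beta(x)-\kappa\,s(x)^2\,(u^*_\beta)''(x)$$
has an accurate monotone estimator $\hat F$, given in equation (5). Averaging with $\hat F$ cancels the bias.

---

**Algorithm 1:** Monotone dosing with a varying slope

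**input:** $\kappa$ and a large constant $\Lambda$ that is a power of two

**for** $N=\Lambda,2\Lambda,4\Lambda,\dots$ **do**

1. Set $L=N^2$, $\eta=\Lambda/N$, $h=L^{-1/11}$, $n=\lceil L^{6/11}\rceil$ and $\mu=h^2/(h^2+\kappa L)$.
2. Initialize $z$ by linear interpolation from the previous epoch, or by $0$ in the first epoch.
3. Give dose $0$ to $n$ patients and dose $1$ to $n$ patients. Compute $\hat F=(\hat F(x_j))_j$ from these outcomes.
4. In each of the next $L$ rounds:
   - Let $x_j$ be the node nearest to $X_t$, and draw $\Omega_t$ uniformly from $[0,1)$.
   - Give $u_t=\eta\lfloor z_j/\eta+\Omega_t\rfloor$ and observe $Y_t$.
   - Set $z_j\leftarrow\operatorname{clip}(u_t+\eta(\theta-Y_t))$, and then $z\leftarrow(1-\mu)Pz+\mu\hat F$.

**end**

---

Models (a) and (c) are handled in every dimension by Algorithm 2 in Appendix C. It applies the idea of (2) to batches of patients.

The lower bounds rest on the next lemma. Let $\pi_t(x)$ be the dose that would be given in round $t$ if $X_t=x$. Define
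$$r(\beta,x)=\sum_{t\le T}\mathbb E_\beta|\pi_t(x)-u^*_\beta(x)|,\qquad I(\beta,\beta')=\mathbb E_\beta\sum_{t\le T}(\zeta_{\beta'}-\zeta_\beta)_+^2(X_t,u_t).$$

**Lemma 1.** *If the policy is monotone and $\Delta=u^*_\beta(x)-u^*_{\beta'}(x)\ge0$, then*
$$r(\beta,x)+r(\beta',x)\ge\frac{T\Delta}{2}\Big(1-\frac14\sqrt{I(\beta,\beta')}\Big)_+.$$

Observations at which $\beta'$ is safer than $\beta$ do not enter $I$, however informative they are.

**Theorem 1.** *Assume A1 and A2. Let $\rho=1/2$ in model (a), $\rho=6/11$ in model (b) with $d=1$, and $\rho=(d+2)/(d+4)$ in model (c). For all large $T$,*
$$c\,T^\rho\le\inf_{\text{monotone policies}}\ \sup_{\beta\in\mathcal B}R_T(\beta)\le C\,T^\rho\sqrt{\log T}.$$
*The lower bound for model (b) holds in every dimension.*

*Sketch of proof.* Consider model (b). Up to logarithms, the regret of Algorithm 1 per round has three parts:
$$\underbrace{n/T}_{\text{pilot}}+\underbrace{(Th)^{-1/2}}_{\text{noise after smoothing}}+\underbrace{h^2/\sqrt n}_{\text{curvature error}}.$$
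They balance at $h=T^{-1/11}$ and $n=T^{6/11}$.

For the lower bound, a varying slope places the function $b_1(x)(u^*(x)-u_0)(u-u_0)$ in the model. At the best doses it is nonnegative, with a double zero where $u^*(x)=u_0$. Subtracting a multiple of it from a small constant gives a perturbation whose positive part is seen only in a narrow band of contexts, or at costly doses. Lemma 1 then gives the same balance. Appendices A–C contain the full proof.

**Theorem 2.** *Assume A1 and A2. In each of the three models and in every dimension, some record-monotone policy has $\sup_{\beta\in\mathcal B}R_T(\beta)=\mathcal O(\sqrt T\log T)$.*

Theorem 2 supplies the unrestricted rates in Table 1. It also shows that checking a policy's response to recorded harms is not enough. In models (b) and (c), its policy passes every such check. Yet by Theorem 1, for large $T$, it must sometimes raise a dose because an earlier patient is more fragile.

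## 5 A Numerical Example

Take model (b) with $d=1$ and $\theta=1/3$. Suppose that an initial sample contains ten patients at each of the four pairs $x\in\{0,\frac12\}$, $u\in\{0,1\}$. At both contexts, two are harmed at dose $0$ and five at dose $1$. The model is saturated on this design, so the fitted odds are $1/4$ and $1$. The fitted threshold dose is $1/2$ for everyone.

Now make one patient at $(x,u)=(0,1)$ more fragile, so that six are harmed there. The fitted logits satisfy $\hat\zeta(1,u)=2\hat\zeta(\frac12,u)-\hat\zeta(0,u)$. The odds at $x=1$ become $1/4$ and $2/3$, and the threshold dose there rises to $\log2/\log(8/3)\approx0.71$.

With an increasing fitted reward and a large penalty, this is the dose that the greedy step of [S] targets. If the first fit was correct, the risk for a patient at $x=1$ rises from $0.33$ to $0.40$.

## 6 Conclusion

Preventing one patient's fragility from raising another's dose is nearly free with an affine intercept and a constant slope. It has a polynomial cost when the slope varies. With a quadratic intercept, the parametric model offers no polynomial advantage over knowing only that the coefficients are twice differentiable.

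The upper bounds assume uniform contexts and a binding harm constraint. We have not determined the rate for model (b) with $d\ge2$, where Theorem 1 and Algorithm 2 place the exponent between $6/11$ and $(d+2)/(d+4)$. The case in which the reward peaks below the threshold dose for some patients also remains open.

## Appendix

By A1 and compactness, $b_1$ and $\partial_up_\beta$ lie in $[c,C]$. Also, $u^*_\beta$ lies in $[c,1-c]$ and has uniformly bounded $C^2$ norm. We often omit the subscript $\beta$.

### A Lower bounds

**Proof of Lemma 1.** Let $\mathbb P_\vee$ be the law of the experiment under the harm surface $\max(p_\beta,p_{\beta'})$. Under the coupling (1), its tolerances are no larger than those under $\beta'$. Let $m$ be the midpoint of $u^*_\beta(x)$ and $u^*_{\beta'}(x)$. Monotonicity gives
$$\mathbb P_{\beta'}(\pi_t(x)>m)\ge\mathbb P_\vee(\pi_t(x)>m).$$
Two Bernoulli laws whose logits differ by $a$ have Kullback–Leibler divergence at most $a^2/8$. The chain rule gives $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_\vee)\le I/8$. By Pinsker's inequality, the total variation distance is at most $\sqrt I/4$. Hence
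$$\mathbb P_\beta(\pi_t(x)\le m)+\mathbb P_{\beta'}(\pi_t(x)>m)\ge1-\sqrt I/4.$$
Each event causes a dose error of at least $\Delta/2$ under its parameter. Summing over $t$ proves the lemma. ∎

**Averaging over instances.** Let $\mathcal R=\sup_{\beta\in\mathcal B}\int r(\beta,x)\,dx$. By A2, the worst-case regret is at least $c\mathcal R$.

Fix a closed ball $\mathcal B_0$ in the interior of $\mathcal B$ and a subcube $\mathcal X_0$. Suppose that each $(\beta,x)\in\mathcal B_0\times\mathcal X_0$ is assigned a function $f_{\beta,x}$ in the model such that:

1. $f_{\beta,x}(x,u^*_\beta(x))=\delta$;
2. $\beta\mapsto f_{\beta,x}$ is $\frac12$-Lipschitz, and $\beta':=\beta+f_{\beta,x}\in\mathcal B$;
3. the average of $I(\beta,\beta')$ over $\mathcal B_0\times\mathcal X_0$ is at most $4$.

Condition 1 gives $\Delta\ge c\delta$ in Lemma 1. By condition 2, for fixed $x$ the map $\beta\mapsto\beta'$ has a $2$-Lipschitz inverse on its image. Therefore
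$$\int_{\mathcal B_0}r(\beta',x)\,d\beta\le C\int_{\mathcal B}r(\beta,x)\,d\beta.$$
Average Lemma 1 over $\mathcal B_0\times\mathcal X_0$, and use condition 3 and Jensen's inequality. This gives
$$\mathcal R\ge cT\delta.\tag{3}$$

**Model (a).** Take $f=\delta=T^{-1/2}$, so that $I=1$. Here $\mathbb P_\vee=\mathbb P_{\beta'}$, and monotonicity is not used. The bound $c\sqrt T$ therefore holds for all policies in all three models.

**Model (c).** Take $f_{\beta,x}(x',u)=\delta-c_0\|x'-x\|^2$, with $c_0$ small enough for condition 2 at large $T$. The positive part is at most $\delta$ and is supported on a set of contexts of volume at most $C\delta^{d/2}$. Thus $I\le CT\delta^{2+d/2}$. Taking $\delta$ to be a small multiple of $T^{-2/(d+4)}$ in (3) proves the bound.

**Model (b).** The derivative $\partial u^*_\beta/\partial x_1$ at the center of the cube is a nonzero rational function of $\beta$. We can therefore choose $\mathcal B_0$ and $\mathcal X_0$ on which $|\partial u^*_\beta/\partial x_1|\ge c$. Then $u_0=u^*_\beta(x)$ has a uniformly bounded density when $x$ is uniform on $\mathcal X_0$.

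Set $h=T^{-1/11}$, $\delta=c_0T^{-5/11}$ and
$$f_{\beta,x}(x',u)=\delta-\delta h^{-2}\big(\ell-\zeta_\beta(x',u_0)\big)(u-u_0).$$
This function belongs to the model and satisfies condition 1. Its norm and its Lipschitz constant in $\beta$ are $\mathcal O(\delta h^{-2})=o(1)$, which gives condition 2.

Put $y=u^*_\beta(x')-u_0$ and $e=u-u^*_\beta(x')$. Then
$$\big(\ell-\zeta_\beta(x',u_0)\big)(u-u_0)=b_1(x')\,y(y+e)\ge cy^2-Ce^2,$$
so $f_+\le\delta h^{-2}(h^2+Ce^2-cy^2)_+$. Fix $(x',u)$ and average over $x$. Since $y$ has bounded density and $|e|\le1$, the average of $f_+^2$ is at most
$$C\delta^2h^{-4}(h^2+e^2)^{5/2}\le C\delta^2(h+|e|h^{-4}).$$
The law of $(X_t,u_t)$ under $\beta$ does not depend on $x$. So the average of $I$ is at most $C\delta^2(Th+\mathcal Rh^{-4})$.

If $\mathcal R>T\delta$, we are done. Otherwise the average is at most $C(c_0^2+c_0^3)$, and condition 3 holds for small $c_0$. Equation (3) then gives $\mathcal R\ge cT^{6/11}$. ∎

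### B Upper bound for model (b)

**1) The pilot estimator.** Fix $x\in(0,1)$ and write $s=s(x)$. The windows $J_-=[x-s,x]$ and $J_+=[x,x+s]$ lie in $[0,1]$. For $u\in\{0,1\}$, define
$$\hat m_{u,\pm}=\frac1{ns}\sum_{\text{pilot rounds at dose }u}Y_t1\{X_t\in J_\pm\},\qquad m_{u,\pm}(\beta)=\int_0^1p_\beta(x\pm sv,u)\,dv.$$
Each $\hat m_{u,\pm}$ has mean $m_{u,\pm}(\beta)$ and variance at most $1/(ns)$.

**Lemma 2.** *There are constants $\kappa,C_1>0$ such that $F_\beta(x)\in[0,1]$ and, for all $x\in(0,1)$ and $\beta,\beta'\in\mathcal B$,*
$$F_\beta(x)-F_{\beta'}(x)\le C_1D,\qquad D:=\max_{u,\pm}\big(m_{u,\pm}(\beta')-m_{u,\pm}(\beta)\big)_+.\tag{4}$$

*Proof.* For $u\in\{0,1\}$, write $(\zeta_{\beta'}-\zeta_\beta)(x+sv,u)=a_u+d_uv$. Use the window on which $d_uv\ge0$, and add the two terms to the logit one at a time. Since $c\le g'\le C$ on the relevant bounded range,
$$D\ge c(a_u)_+-C(a_u)_-+c|d_u|.$$
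It follows that $(a_u)_+\le CD$ and $|d_u|\le C(D+(a_u)_-)$.

Let $A_u=\zeta_\beta(x,u)-\ell$, and let $\dot A_u$ be its derivative in $x$. Then
$$u^*=\frac{A_0}{A_0-A_1},\qquad (u^*)''=-\frac{2(\dot A_0-\dot A_1)(A_0\dot A_1-\dot A_0A_1)}{(A_0-A_1)^3}.$$
On the box $A_0\in[-C,-c]$, $A_1\in[c,C]$, both partial derivatives of $u^*$ are negative, bounded, and bounded away from zero. Also, $s^2(u^*)''$ is a Lipschitz function of the bounded variables $(A_0,A_1,s\dot A_0,s\dot A_1)$. Hence
$$F_\beta(x)-F_{\beta'}(x)\le\sum_{u\in\{0,1\}}\big[C(a_u)_+-c(a_u)_-+C\kappa(|a_u|+|d_u|)\big].$$
Substitute the bounds on $(a_u)_+$ and $|d_u|$. For small $\kappa$ the total coefficient of $(a_u)_-$ is negative, which proves (4). Small $\kappa$ also ensures $F_\beta\in[0,1]$. ∎

Define
$$\hat F(x)=\operatorname{clip}\ \min_{\beta'\in\mathcal B}\Big\{F_{\beta'}(x)+C_1\max_{u,\pm}\big(m_{u,\pm}(\beta')-\hat m_{u,\pm}\big)_+\Big\},\tag{5}$$
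and set $\hat F(0)=\hat F(1)=0$. This estimator is nonincreasing in every pilot outcome. Taking $\beta'=\beta$ bounds it from above, and (4) bounds it from below. Together they give $|\hat F(x)-F_\beta(x)|\le C_1\|\hat m-m(\beta)\|_\infty$, so
$$\mathbb E|\hat F(x)-F_\beta(x)|\le C/\sqrt{ns(x)}.\tag{6}$$

**2) Monotonicity.** Compare two runs with ordered tolerances. The pilot doses are fixed, so the vectors $\hat F$ are ordered. If the states $z$ are ordered, so are the rounded doses. By (2), so are the updated coordinates. Clipping, interpolation and averaging all preserve order. Induction over rounds proves monotonicity. Record-monotonicity follows because every update is nondecreasing in the state and nonincreasing in the outcomes.

**3) The effect of smoothing.** Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3.** *We have $\|P\|_{1\to1}\le1+2/L$, $\|P\|_{2\to2}^2\le1+2/L$, and*
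$$\sum_{k=1}^L\|P^k\|_F^2\le\frac{CL\log N}{h}.$$

*Proof.* An interior column of $P$ sums to $1+\alpha_{j-1}-2\alpha_j+\alpha_{j+1}$, and an end column sums to $1+\alpha_1$. Both are at most $1+2/L$, since $(s^2)''\le2$ and $\alpha_1\le1/L$.

The number $(Pf)_j^2$ equals $(P(f^2))_j$ minus the variance of $f$ under row $j$. Using $\alpha_j\le1/16$, we get
$$\|Pf\|^2\le(1+2/L)\|f\|^2-f^\top Ef,\qquad f^\top Ef:=\frac12\sum_{j=1}^{N-1}\alpha_j\big[(f_{j+1}-f_j)^2+(f_{j-1}-f_j)^2\big].$$
This proves the second claim.

Let $\nu_i\ge0$ be the eigenvalues of the symmetric matrix $E$. By the min–max principle, the singular values of $P$, suitably ordered, satisfy $\sigma_i^2\le e^{2/L-\nu_i}$. Hölder's inequality for Schatten norms gives $\|P^k\|_F^2\le\sum_i\sigma_i^{2k}$. Therefore
$$\sum_{k=1}^L\|P^k\|_F^2\le e^2\sum_i\min(L,1/\nu_i)\le2e^2\operatorname{tr}(\mathrm{Id}/L+E)^{-1}.$$
The $j$th diagonal entry of this inverse equals $\sup_f f_j^2/(\|f\|^2/L+f^\top Ef)$, which is at most $L$.

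For $1\le j\le N/2$, consider the $k=\lceil hj/2\rceil$ sites $j,\dots,j+k-1$. At these sites $\alpha_i\ge h^2j^2/(16L)$. Compare $f_j$ with each of these values and average. By Cauchy–Schwarz,
$$f_j^2\le\frac2k\|f\|^2+2(k-1)\sum_{i=j}^{j+k-2}(f_{i+1}-f_i)^2\le\frac{32L}{hj}\Big(\frac{\|f\|^2}L+f^\top Ef\Big).$$
The other half of the interval is symmetric. Summing the diagonal entries proves the last claim. ∎

**4) The error recursion.** Fix an epoch and index its final $L$ rounds by $t=0,\dots,L-1$. We may assume that $N$ is large, since finitely many epochs cost a constant. In the rest of this appendix section, $c$ and $C$ do not depend on $\Lambda$, while $\mathcal O(\cdot)$ may. Put $\delta_N=L^{-5/11}\sqrt{\log L}$.

Let $u^*$ also denote the vector $(u^*(x_j))_j$. Set $e_t=z_t-u^*$ and $Q=(1-\mu)P$. Then
$$e_{t+1}=Q(e_t+v_t)+b,\qquad b=Qu^*+\mu\hat F-u^*.$$
Here $v_t$ is the change in the visited coordinate. It has at most one nonzero entry, of size at most $2\eta$.

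Taylor's formula gives $(Pu^*)_j=u^*_j+h^2L^{-1}s(x_j)^2(u^*)''(x_j)+\mathcal O(L^{-2})$. Since $(1-\mu)h^2/L=\mu\kappa$, the curvature terms cancel, and
$$b_j=\mu\big(\hat F(x_j)-F_\beta(x_j)\big)+\mathcal O(L^{-2}).$$
By (6) and the integrability of $s^{-1/2}$,
$$\|b\|_\infty\le\frac CL,\qquad \frac LN\,\mathbb E\|b\|_1\le Ch^2\Big(\frac1{\sqrt n}+\frac1N\Big)+\frac CL\le C\delta_N.\tag{7}$$

Node $j$ is visited with probability $\omega_j\in[1/(2N),1/N]$. Rounding is unbiased and $1/N\le\eta$. So, given the past and a visit to $j$, the mean change before clipping is within $C\eta^2$ of
$$\eta\big(\theta-p_\beta(x_j,z_{t,j})\big).\tag{8}$$

**5) A bound on the squared error.** Clipping cannot increase the error, and $\partial_up_\beta\ge c$. By (8) and $\eta/N=\Lambda/L$,
$$\mathbb E\|e_t+v_t\|^2\le(1-c\Lambda/L)\,\mathbb E\|e_t\|^2+C\eta^2.$$
Now use Lemma 3 and the inequality $\|a+b\|^2\le(1+\epsilon)\|a\|^2+(1+1/\epsilon)\|b\|^2$ with $\epsilon=c\Lambda/(4L)$. For large $\Lambda$ and a smaller $c$, we obtain
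$$\mathbb E\|e_{t+1}\|^2\le(1-c\Lambda/L)\,\mathbb E\|e_t\|^2+C\eta^2+CL\,\mathbb E\|b\|^2.$$
Iterating, and using (7) with $\|b\|^2\le\|b\|_\infty\|b\|_1$, gives
$$N^{-1}\mathbb E\|e_t\|^2\le e^{-c\Lambda t/L}N^{-1}\mathbb E\|e_0\|^2+\mathcal O(\delta_N).\tag{9}$$

Interpolation to the next epoch at most doubles each of $N^{-1}\|e\|^2$ and $N^{-1}\|e\|_1$, up to an added $C/N$. Choose $\Lambda$ so that $2e^{2-c\Lambda}\le1/4$ for the constants $c$ in (9) and in (10) below. The initial values $a_N=N^{-1}\mathbb E\|e_0\|^2$ then satisfy $a_{2N}\le a_N/4+\mathcal O(\delta_N)$. Since $\delta_N\le2\delta_{2N}$, induction gives
$$N^{-1}\mathbb E\|e_t\|^2=\mathcal O(\delta_N)\quad\text{throughout every epoch.}$$

**6) A bound on the absolute error.** Let $\gamma_j=\partial_up_\beta(x_j,u^*_j)$. Clipping acts only when $z_{t,j}$ is within $\eta$ of $0$ or $1$, and then $|e_{t,j}|\ge c$. Its effect is therefore at most $C\eta e_{t,j}^2$. Linearizing (8) gives
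$$v_t=-\eta\operatorname{diag}(\omega_j\gamma_j)e_t+\xi_t+\varrho_t,\qquad \|\varrho_t\|_1\le C\eta^2+C\eta N^{-1}\|e_t\|^2.$$
The $\xi_t$ are martingale differences with conditional covariance at most $(4\eta^2/N)\,\mathrm{Id}$.

The matrix $M=Q(\mathrm{Id}-\eta\operatorname{diag}(\omega_j\gamma_j))$ is deterministic, and $0\le M\le(1-c\Lambda/L)P$ entrywise. We have
$$e_t=M^te_0+\sum_{k<t}M^{t-1-k}(Q\varrho_k+b)+\sum_{k<t}M^{t-1-k}Q\xi_k.$$
By Lemma 3, $\|M^k\|_{1\to1}\le e^{2-c\Lambda k/L}$ for $k\le L$. By (7) and step 5, the first sum contributes $\mathcal O(\delta_N)$ to $N^{-1}\mathbb E\|e_t\|_1$.

The terms of the second sum are orthogonal. Its expected squared norm is therefore at most
$$\frac{4\eta^2}N\sum_{k=1}^L\|P^k\|_F^2\le\frac{C\eta^2N\log N}{h}.$$
By Cauchy–Schwarz, it contributes at most $C\eta\sqrt{(\log N)/h}=\mathcal O(\delta_N)$. Thus
$$N^{-1}\mathbb E\|e_t\|_1\le e^{2-c\Lambda t/L}N^{-1}\mathbb E\|e_0\|_1+\mathcal O(\delta_N).\tag{10}$$
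The same induction over epochs gives $N^{-1}\mathbb E\|e_t\|_1=\mathcal O(\delta_N)$.

Finally, $\mathbb E|u_t-u^*(X_t)|\le N^{-1}\mathbb E\|e_t\|_1+C\eta$. By A2, an epoch costs $\mathcal O(n+L\delta_N)=\mathcal O(L^{6/11}\sqrt{\log L})$. The epoch lengths grow geometrically, so the total regret is $\mathcal O(T^{6/11}\sqrt{\log T})$. ∎

### C Upper bounds for models (a) and (c)

**1) The mesh.** On each axis, take the points $\frac12(1+h)^{-k}$ for $k=0,1,\dots$, stopping at the first one below $T^{-2}$. Add their reflections about $\frac12$. Let $x_j$ range over the product mesh, and let $\mathcal Iz$ be the multilinear interpolant of node values $z$. Contexts outside the mesh have probability $\mathcal O(T^{-2})$ and receive dose $0$.

For an interior node $j$, let $J_j$ be the largest box centered at $x_j$ and contained in the adjacent cells. Put $\sigma(x)=\prod_{i=1}^d\min(x^{(i)},1-x^{(i)})$. The volume of $J_j$ is at least $ch^d\sigma(x_j)$.

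The average of $\mathcal Iz$ over $J_j$ has the form $\sum_iw_{ji}z_i$, where $i$ ranges over the $3^d$ vertices of the adjacent cells. These weights sum to one. For $h\le1$, each is at least $w:=8^{-d}$.

For a small constant $\eta_0$, define
$$\eta_j(\delta)=\min\{\eta_0,\ \delta\,\sigma(x_j)^{-1/2}\}.$$
Take $h$ small enough that $(1+h)^{d/2}\le1+w/320$. This number bounds the ratio of $\eta_i$ to $\eta_j$ at neighboring nodes.

Let $\Gamma$ bound both $|\mathcal Iu^*-u^*|$ and $|\sum_iw_{ji}u^*(x_i)-u^*(x_j)|$. Since the boxes are centered, we may take $\Gamma=Ch^2$ in any model, and $\Gamma=0$ in model (a), where $u^*$ is affine. We choose the parameters as follows.

- In model (a), $h$ is a small constant and $\delta_{\min}=\sqrt{(\log T)/T}$.
- Otherwise, $h=((\log T)/T)^{1/(d+4)}$ and $\delta_{\min}=32\Gamma/w$.

For large $T$ and $\delta\ge\delta_{\min}$, we have $\Gamma\le w\eta_j(\delta)/32$.

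---

**Algorithm 2:** Monotone dosing by batches

Initialize $z$ as described below. Set $\delta=1$ and $K=64/w$.

**while** $\delta\ge\delta_{\min}$ **do**

1. Set $\eta_j=\eta_j(\delta)$, $\delta'=(1-w/80)\delta$ and $n=\lceil C_2h^{-d}\delta^{-2}\log T\rceil$.
2. For $k=0,\dots,K-1$:
   - Set $z^k_i=\eta_i\lfloor z_i/\eta_i+k/K\rfloor$ at every node.
   - Give the next $n$ patients the doses $\operatorname{clip}(\mathcal Iz^k(X_t))$.
   - Set $H_j^k=1$ if $\sum(Y_t-\theta)1\{X_t\in J_j\}>0$ over this batch, and $H_j^k=-1$ otherwise.
3. At every node with $\eta_j(\delta')<\eta_0$, set
$$z_j\leftarrow\frac1K\sum_k\Big[\sum_iw_{ji}z_i^k-\frac{w\eta_j}4H_j^k\Big].$$
4. Set $\delta\leftarrow\delta'$.

**end**

Give $\operatorname{clip}(\mathcal Iz(X_t))$ in all remaining rounds.

---

Boundary nodes have $\sigma(x_j)\le T^{-2}$, so step 3 never updates them.

To initialize, fix a fine partition of $[0,1]^d$ into cubes and a fine equally spaced dose grid, both independent of $T$. Give each grid dose to $\lceil C\log T\rceil$ patients. In each cube, count the grid doses at which $\sum(Y_t-\theta)\le0$ among that cube's patients. Set $z$ on the cube to this count times the grid spacing. This estimate is monotone. For fine enough grids, Hoeffding's inequality shows that all its errors are at most $\eta_0$ with probability at least $1-1/T$.

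**2) Monotonicity.** Compare two runs with ordered tolerances and ordered states. The vectors $z^k$, and hence the doses, are ordered. Consider one bracket in step 3.

If some $z_i^k$ in it differs between the runs, the weighted sum increases by at least $w\eta_i\ge w\eta_j/2$. This covers any change in the last term. If none differs, the patients in $J_j$ receive identical doses, and larger tolerances cannot increase $H_j^k$. So the new states are ordered in both cases. Record-monotonicity is immediate from the updates.

**3) Accuracy.** Put $e_j=z_j-u^*(x_j)$. We claim that, with probability $1-\mathcal O(1/T)$, at every stage
$$|e_j|\le10\,\eta_j(\delta)\quad\text{for all }j.\tag{11}$$
This holds initially. It persists at nodes that are not updated, because there $\eta_j(\delta')=\eta_0$.

Consider an updated node, and let $\bar e_j=\sum_iw_{ji}e_i$. By (11), $|\bar e_j|\le(10+w/32)\eta_j$. On $J_j$, the dose error $\mathcal Iz^k-u^*$ is at most $23\eta_j$ in absolute value, so there is no clipping if $\eta_0$ is small. Its average over $J_j$ is within $3\eta_j$ of $\bar e_j$. At these contexts and doses,
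$$p_\beta(x,u)-\theta=\big(\gamma_j+\mathcal O(h+\eta_0)\big)(u-u^*(x)),\qquad \gamma_j=\partial_up_\beta(x_j,u^*(x_j))\ge c.$$
Take $h$ and $\eta_0$ small. If $|\bar e_j|\ge5\eta_j$, the mean of $Y_t-\theta$ on $J_j$ then has the sign of $\bar e_j$ and size at least $c\eta_j$.

An updated node has $\eta_j\ge\delta'\sigma(x_j)^{-1/2}$, so $n\operatorname{vol}(J_j)\eta_j^2\ge cC_2\log T$. For large $C_2$, Bernstein's inequality and a union bound show that, with the stated probability, $H_j^k=\operatorname{sign}\bar e_j$ in all such cases.

The identity $\sum_{k<K}\lfloor y+k/K\rfloor=\lfloor Ky\rfloor$ shows that the average of $z^k_i$ over $k$ is within $\eta_i/K\le w\eta_j/32$ of $z_i$. Including the bias $\Gamma$, the new error is therefore within $w\eta_j/16$ of
$$\bar e_j-\frac{w\eta_j}{4K}\sum_kH_j^k.$$
If $|\bar e_j|<5\eta_j$, the new error is at most $6\eta_j$ in absolute value. Otherwise it is at most $(10+3w/32-w/4)\eta_j$. Both bounds are at most $10(1-w/80)\eta_j\le10\eta_j(\delta')$. This proves (11).

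**4) Regret.** Under (11), the dose error at a context $x$ in the mesh is at most $C\delta\sigma(x)^{-1/2}$. Its integral is $\mathcal O(\delta)$. A stage therefore costs $\mathcal O(h^{-d}\delta^{-1}\log T)$. Summing the geometric series gives
$$R_T=\mathcal O\big(h^{-d}\delta_{\min}^{-1}\log T+T\delta_{\min}\big).$$
This is $\mathcal O(\sqrt{T\log T})$ in model (a). In every other model it is $\mathcal O\big(T^{(d+2)/(d+4)}(\log T)^{2/(d+4)}\big)$. This completes the proof of Theorem 1. ∎

### D Proof of Theorem 2

Write $\zeta_\beta(x,u)=W(x,u)^\top\beta$. Both coefficient spaces contain the constants, so we can choose bases for which $W$ is nonnegative. We first construct an auxiliary policy with ordinary rounds and relay blocks. Put $W_t=W(X_t,u_t)$, and let
$$G=\mathrm{Id}+\sum W_tW_t^\top,\qquad S=\sum W_tY_t,$$
where the sums run over the ordinary rounds so far.

**1) The auxiliary policy.** Start with any $\hat\beta\in\mathcal B$. In an ordinary round, give $u^*_{\hat\beta}(X_t)$.

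Whenever $\det G$ has doubled since the last update, find $\lfloor S\rfloor$ by binary search in each coordinate. This takes $\mathcal O(\log T)$ questions of the form "is $S_i\ge k$?" After each question, run a relay block of $\lceil C\log T\rceil$ patients. They receive dose $0$ if the answer is yes and dose $1$ if it is no. When the search ends, set
$$\hat\beta\in\arg\min_{\beta'\in\mathcal B}\Big\|\sum W_t\,g(W_t^\top\beta')-\lfloor S\rfloor\Big\|_{G^{-1}},$$
breaking ties by a fixed rule. Doses depend on the outcomes only through the answers.

**2) Regret.** We use three facts from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 11 and 12).

- With probability at least $1-1/T$, at all times, $\|S-\sum W_tg(W_t^\top\beta)\|^2_{G^{-1}}\le\log\det G+2\log T$.
- $\sum_t\min(1,\|W_t\|^2_{G_{t-1}^{-1}})\le2\log\det G_T$.
- If $G\succeq G'\succ0$, then $G\preceq(\det G/\det G')\,G'$.

At each update, the first fact and the definition of $\hat\beta$ give
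$$\Big\|\sum W_t\big(g(W_t^\top\hat\beta)-g(W_t^\top\beta)\big)\Big\|_{G^{-1}}=\mathcal O(\sqrt{\log T}).$$
Take the inner product with $\hat\beta-\beta$. Since $g'\ge c$ and $\mathcal B$ is bounded, $\|\hat\beta-\beta\|_G=\mathcal O(\sqrt{\log T})$.

In an ordinary round, $b_1(X_t)|u_t-u^*_\beta(X_t)|=|W_t^\top(\hat\beta-\beta)|$. By the other two facts and Cauchy–Schwarz, these rounds cost $\mathcal O(\sqrt T\log T)$. There are $\mathcal O(\log T)$ updates, so the relay blocks cost $\mathcal O(\log^3T)$.

**3) Record-monotonicity.** Fix the contexts. Call a record $y\in\{0,1\}^{t-1}$ *faithful* if every completed relay block has a harm fraction below $\theta$ at dose $0$ and above $\theta$ at dose $1$. By A1 and Hoeffding's inequality, the actual record stays faithful with probability at least $1-1/T$.

Let $y\le y'$ be faithful. As long as their answers agree, the two runs give the same doses and ask the same questions. If all answers agree, the doses in round $t$ are equal.

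Otherwise, consider the first disagreement. Since $W\ge0$, the answer is no for $y$ and yes for $y'$. The ensuing block cannot be complete, because $y$ would then contain more harms in it than $y'$. So round $t$ lies in that block, and the dose is $1$ for $y$ and $0$ for $y'$.

The auxiliary dose $u_t(y)$ is thus nonincreasing on faithful records. Define
$$\tilde u_t(y)=\max\{u_t(y'):y'\ge y,\ y'\text{ faithful}\},\qquad\max\emptyset=0.$$
This policy is nonincreasing on all records, and it agrees with the auxiliary policy on faithful ones. Their expected regrets differ by $\mathcal O(1)$. ∎
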